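# Winners and Prices Need Not Identify Asymmetric Auctions Beyond the Second Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cherapanamjeri, Daskalakis, Ilyas and Zampetakis estimate the bid distributions of $k$ independent, asymmetric bidders from the winner and the price of first- and second-price auctions. For symmetric bidders, any order statistic of the bids can serve as the price. We show that the asymmetric theory has no such extension. Suppose the highest bidder wins and pays the $r$-th highest bid. For $r=3$ and all sufficiently large $k$, and for all $k>r\ge4$, we construct two different profiles of bid distributions under which the winner and the price have exactly the same joint law. Their densities are bounded above and below by positive constants depending on $r$ and $k$, and oscillate near the top of the support. For $r\ge6$ and large $k$, we also give examples arbitrarily close to uniform in any prescribed finite number of derivatives. When the price is the median of a large odd number of bids, the two profiles can be at Kolmogorov distance at least $1/20$, with continuous densities between $1/2$ and $3/2$.

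## 1 Introduction

An auction record often contains just one name and one number: who won, and at what price. In first- and second-price auctions with independent bids on a common support, the law of this record determines every bidder's continuous bid distribution [AH02]. Cherapanamjeri et al. [CDIZ22] turned this fact into algorithms. In second-price auctions with densities bounded above and below, for example, they attain small Kolmogorov error $\varepsilon$ from $(1/\varepsilon)^{O(k)}$ records.

They compare their guarantees with those of Menzel and Morganti [MM13], which require symmetric bidders but allow the price to be *any* order statistic. Can one have both asymmetry and an arbitrary order statistic? The first open case is the third-price auction [KL93]. A count suggests a positive answer, since for every rank $r$ the data supply $k$ functions and there are $k$ unknown functions. We show that the answer is negative, even with infinitely many samples.

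▶ For **third-price auctions** with sufficiently many bidders, Theorem 4 gives two profiles that satisfy the density assumption of [CDIZ22] and generate identical data. They differ within the *effective support*: on an interval $[p,1]$ such that all bids fall below $p$ with probability at least $1/2$. The ambiguity comes from a slight rock–paper–scissors relation among groups of weak bidders, interacting with nine stronger bidders.

▶ For **fourth-price and lower-price auctions**, $k=r+1$ bidders already suffice. For every $k>r\ge4$, Theorem 8 gives two bidders with different distributions who can be exchanged without changing the data. Thus, for all large $k$ and all $r<k$, *the winner and the price identify every profile with densities bounded above and below if and only if $r\le2$.*

▶ For **larger ranks**, the examples can be smooth or far apart. For $r\ge6$ and large $k$, Theorem 9 places them in any $C^m$ neighborhood of the uniform profile. For the median price and large $k$, Theorem 10 gives a gap of $1/20$ at the very bid around which prices concentrate.

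Some densities in Theorems 4 and 8 have no limit at the top of the support, and the gaps there are small constants depending on $r$ and $k$. These theorems nevertheless exclude any sample bound depending only on $r$, $k$, the accuracy and the density bounds, even for $C^\infty$ densities (Corollary 13).

We treat bid distributions as primitives and do not claim that ours are equilibrium bids of a single-item auction. They are value distributions under truthful bidding when $r-1$ units are sold to unit-demand bidders at the highest losing bid and only the top bidder is named.

We know of no earlier counterexample for this observation model with a common support. The closest work is as follows.

- Athey and Haile [AH02] derive second-price identification from Meilijson's theorem on failed machines [Mei81]. Komarova [Kom13] gives a proof through differential equations and treats generalized competing risks. In an $r$-th price auction, Meilijson's theorem applies if the names of *all* $r-1$ bidders above the price are recorded. Our results show that the top name alone is insufficient.

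- Cho, Luo and Xiao [CLX24] identify asymmetric models with a common additive component from two order statistics. They too observe the types of all bidders above the lower of the two ranks.

- Oscillating counterexamples have a history in characterization problems, including Linnik's work on linear forms (see [KLR73]) and Rossberg's example for spacings [Ros72]. We borrow the idea that complex roots of a characteristic equation produce extra solutions. Cyclic comparisons among independent random variables go back to Steinhaus and Trybuła [ST59].

### 1.1 Preliminaries

**The model.** A *profile* is a tuple $(F_1,\dots,F_k)$ of continuous distribution functions on $[0,1]$.

**Definition 1 ($r$-th Price Auction Data).** Draw independent bids $X_i\sim F_i$. The observation is $(Y,W)$, where $Y$ is the $r$-th highest bid and $W=\arg\max_iX_i$. Two profiles are *$r$-equivalent* if they induce the same law of $(Y,W)$.

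**Assumption 2.** Each $F_i$ has a density with values in $[\alpha,\eta]$, for some constants $\alpha,\eta>0$.

**Arrival times.** We read the bid axis downwards and say that bidder $i$ *arrives* at time $T_i=1-X_i$. The first arrival wins, and the $r$-th arrival time $T_{(r)}$ determines the price. All densities in the proofs refer to arrival times. We write $\mathrm i=\sqrt{-1}$.

**Perturbation.** We use the following standard form of the Lyusternik–Graves argument [Gra50].

**Lemma 3.** *Let $L:X\to Z$ be a bounded linear map of Banach spaces with a bounded linear right inverse $R$, and let $V$ be a subspace of $\ker L$. Let $\mathcal N$ map the closed $\delta$-ball of $X$ to $Z$, with $\mathcal N(0)=0$ and Lipschitz constant at most $1/(2\|R\|)$. Then the closed $\delta/2$-ball of $V$ injects continuously into*
$$\{x:\ \|x\|\le\delta,\ Lx+\mathcal N(x)=0\}.$$
*If $\mathcal N$ is linear, then $\dim\ker(L+\mathcal N)\ge\dim V$.*

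*Proof.* For $x_0$ in the $\delta/2$-ball of $V$, the map $x\mapsto x_0-R\mathcal N(x)$ is a contraction of the $\delta$-ball. Its fixed point solves the equation, is $2$-Lipschitz in $x_0$, and determines $x_0=x+R\mathcal N(x)$. It is linear in $x_0$ when $\mathcal N$ is linear. ∎

## 2 Non-identification from Third-price Auction Data

**Theorem 4 (Third-Price Auctions).** *There is an absolute constant $k_0$ such that, for every $k\ge k_0$, there are two distinct $3$-equivalent profiles satisfying Assumption 2, with $\alpha,\eta$ depending on $k$. They agree on $[0,1/2]$, and $\prod_iF_i(1/2)\ge1/2$.*

In this section, constants in $O(\cdot)$ are absolute, and those in $O_k(\cdot)$ may depend on $k$.

### 2.1 Approach

Take bounded positive functions $f_1,\dots,f_k$ on $(0,1/2]$ and a small $\epsilon>0$. Give $T_i$ density $\epsilon f_i$ there, and spread its remaining mass uniformly over $(1/2,1]$. Put
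$$S_i(t)=\int_0^tf_i,\qquad A_{ij}(t)=\int_0^tS_if_j .$$
Summing over the second and third arrivals $j$ and $l$, the density of $\{W=i,\ T_{(3)}=t\}$ for $t\le1/2$ is
$$\epsilon^3\sum_{j\ne i}\ \sum_{l\ne i,j}A_{ij}(t)f_l(t)\prod_{l'\ne i,j,l}\bigl(1-\epsilon S_{l'}(t)\bigr).\tag{1}$$

We will find a $40$-parameter family of profiles, each with $18$ types of bidders, on which (1) is constant. The rest of the law of $(Y,W)$ depends on only $36$ numbers, so two members of the family must be equivalent.

The parameters come from solutions $t^z$ of a simplified linearization of (1). Such a solution is usable if $\operatorname{Re}z$ is large and positive. Oscillation of the strong bidders creates many exponents near the imaginary axis. The cyclic relation among the weak bidders then moves half of these to the right.

### 2.2 Definition of the Base Profile

Set
$$N=\lfloor k/9\rfloor-1,\qquad \nu=N^{1/10},\qquad \xi=\nu^5,\qquad \psi(x)=\frac18\sum_{n=1}^4\cos nx,\qquad \vartheta_g=\frac{2\pi g}9.$$
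Divide the bidders into nine *drivers* $d\in\mathbb Z_9$ and nine *crowds* $g\in\mathbb Z_9$ of sizes $N_g\in\{N,N+1\}$. These are the $18$ types. Let $f_i=m_i\hat f_i$, where
$$\begin{aligned}
m_i&=1,&\hat f_i(t)&=1+\psi(\xi\log t+\vartheta_d)&&\text{if $i$ is driver $d$},\\
m_i&=1/N_g,&\hat f_i(t)&=1+\psi(\nu\log t+\vartheta_g)&&\text{if $i$ is in crowd $g$}.
\end{aligned}$$
Then $\hat f_i\in[1/2,3/2]$. Orthogonality of the characters of $\mathbb Z_9$ gives $\sum_if_i=\sum_im_i=18$ and
$$\kappa(t,s):=18^2-\sum_df_d(t)f_d(s)=315-\frac9{128}\sum_{n=1}^4\cos\Bigl(n\xi\log\frac ts\Bigr).\tag{2}$$

### 2.3 Proof of Theorem 4

#### 2.3.1 Pairwise Comparisons

Let $\sigma_i(t)=\int_0^t(\hat f_i-1)$, and put $w_g(t)=2\sigma_i(t)/t$ for $i$ in crowd $g$. Then $|w_g|\le1$ and $\sum_gw_g=0$. The cyclic relation among crowds is described by the matrix
$$J_{gg'}=\frac1{128}\sum_{n=1}^4\frac{\sin n(\vartheta_g-\vartheta_{g'})}{n}.$$
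It is antisymmetric and circulant, with zero row sums. On the eight-dimensional space of vectors with sum zero, its eigenvalues are $\pm9\mathrm i/(256n)$, for $1\le n\le4$. We also index $w$ and $J$ by bidders, through their crowds, and set an entry to zero if it involves a driver.

**Lemma 5.** *Uniformly in $i,j,t$,*
$$\frac{2A_{ij}(t)}{m_im_jt^2}=1+w_j(t)+\nu^{-1}J_{ij}+O(\nu^{-2}).$$

*Proof.* Integration by parts gives
$$\frac{A_{ij}(t)}{m_im_j}=\frac{t^2}2+t\sigma_j(t)+\int_0^t(\sigma_i-\sigma_j)+\int_0^t\sigma_i\sigma_j'.$$
We repeatedly use $\int_0^ts^z\,ds=t^{z+1}/(z+1)$. It shows that $\sigma_i=O(t/\xi)$ for a driver, and that $\int_0^t\sigma_i=O(t^2/\nu^2)$ for every bidder. If $i$ or $j$ is a driver, the last integral is $O(t^2/\xi)$, after integrating by parts if necessary.

For members of crowds $g$ and $g'$, write $x=\nu\log t$. Then
$$\sigma_i\sigma_j'=\frac t{64\nu}\sum_{n,n'=1}^4\frac{\sin n(x+\vartheta_g)\,\cos n'(x+\vartheta_{g'})}{n}+O(t/\nu^2).$$
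The terms of frequency zero in $x$ add up to $tJ_{gg'}/\nu$. Every other term integrates to $O(t^2/\nu^2)$. ∎

#### 2.3.2 The Model Operator

For $a>0$, let $X_a$ be the space of continuous functions on $(0,1/2]$ with finite norm $\sup_t t^{-a}|u(t)|$. Let $X$ consist of the triples
$$x=(u,v,\Phi)\in X_a^9\times X_a^9\times X_a\quad\text{with}\quad\sum_gu_g=0,$$
under the maximum norm. Write $\bar v=\sum_dv_d$ and $\langle w,u\rangle=\sum_gw_gu_g$. Define
$$\mathcal Ku(t)=\frac{2N}{t^2}\int_0^t\kappa(t,s)\int_0^s\frac ys\,u(y)\,dy\,ds,$$
and define $L:X\to X_a^{18}$, with one coordinate per crowd and one per driver, by
$$\begin{aligned}
(Lx)_g&=\bigl((\mathcal K-18-\nu^{-1}J)u\bigr)_g+18\Phi-\bar v-\langle w,u\rangle,\\
(Lx)_d&=17\Phi-16v_d-\bar v-\langle w,u\rangle.
\end{aligned}\tag{3}$$

**Lemma 6.** *There is an absolute $c>0$ such that, for large $k$ and $a=c\nu^4-2$, the operator $L$ has a right inverse of norm $O(\nu)$ and a kernel of dimension at least $40$.*

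*Proof.* By (2) and $N=\xi^2$, for $\operatorname{Re}z>0$ we have
$$\mathcal Kt^z=\rho(\omega)t^z,\qquad \omega=\frac{z+2}\xi,\qquad \rho(\omega)=\frac{630}{\omega^2}-\frac9{64}\sum_{n=1}^4\frac1{\omega^2+n^2}.$$

*Roots.* The equation $\rho=18$ has a positive real root. The real function $y\mapsto\rho(\mathrm iy)$ goes from $+\infty$ to $-\infty$ on each of $(1,2)$, $(2,3)$ and $(3,4)$, and from $+\infty$ to $0$ on $(4,\infty)$. Since $\rho$ is even, this gives two real and eight purely imaginary roots. As $\rho$ has degree ten, these are all the roots, and they are simple.

Let $\mathrm i\theta$ be one of the eight nonzero eigenvalues of $J$, and put $\lambda=18+\mathrm i\theta/\nu$. Each root $\omega_0$ above moves to a simple root
$$\omega_*=\omega_0+\frac{\mathrm i\theta}{\nu\rho'(\omega_0)}+O(\nu^{-2})$$
of $\rho=\lambda$. If $\omega_0$ is purely imaginary, so is $\rho'(\omega_0)$, and $\rho'(-\omega_0)=-\rho'(\omega_0)$. The first-order shifts at $\pm\omega_0$ are therefore real, nonzero and opposite.

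Hence there is an absolute $c>0$ such that, for each $\theta$ and all large $\nu$, five roots have real part at least $2c/\nu$ and the other five have negative real part. With our choice of $a$, the line $\operatorname{Re}z=a$ is the line $\operatorname{Re}\omega=c/\nu$. The first five roots thus give five independent functions $t^z$ in the kernel of $\mathcal K-\lambda$ on the complexification of $X_a$.

*A right inverse of $\mathcal K-\lambda$.* Extend $y\in X_a$ to $(0,\infty)$ by holding $t^{-a}y(t)$ constant beyond $1/2$. After division by $t^a$, and in the variable $\log t$, the operator $\mathcal K$ is convolution with an integrable function. Its Fourier transform is $\rho(\omega)$ on the line $\operatorname{Re}z=a$. Now
$$\frac1{\rho(\omega)-\lambda}=-\frac1\lambda+\sum_{\omega_*}\frac1{\rho'(\omega_*)(\omega-\omega_*)},\qquad \frac1{\rho'(\omega_*)}=O(1).$$
On that line, $1/(\omega-\omega_*)$ is the transform of a one-sided exponential with $L^1$ norm $|c/\nu-\operatorname{Re}\omega_*|^{-1}\le\nu/c$. So convolution with a measure of total variation $O(\nu)$ inverts $\mathcal K-\lambda$ on $(0,\infty)$. Since $\mathcal Ku(t)$ depends only on $u|_{(0,t]}$, restriction to $(0,1/2]$ gives a right inverse of norm $O(\nu)$.

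*The full system.* Diagonalize $J$ unitarily. On vectors $u$ with sum zero, $\mathcal K-18-\nu^{-1}J$ then has a right inverse of norm $O(\nu)$ and a kernel of complex dimension at least $8\cdot5=40$. The operator is real, so both statements also hold over $\mathbb R$.

To solve $Lx=y$, first subtract from the nine crowd equations their average. This leaves exactly the equation for $u$ just treated. Given $u$, the averaged crowd equation and the driver equations prescribe the ten functions
$$18\Phi-\bar v\quad\text{and}\quad 17\Phi-16v_d-\bar v .$$
This constant linear system in $(\Phi,v)$ is invertible. Indeed, if all ten expressions vanish, then $v_d=-\Phi/16$ and $(18+9/16)\Phi=0$. Both claims follow. ∎

#### 2.3.3 Linearization

Fix $a$ as in Lemma 6. To $x=(u,v,\Phi)\in X$ associate the perturbation $\phi$ given by
$$\phi_i=v_d\ \text{ for driver }d,\qquad \phi_i=m_i\Bigl(Nu_g+\frac{\Phi-\bar v}9\Bigr)\ \text{ for $i$ in crowd }g.\tag{4}$$
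Then $\sum_i\phi_i=\Phi$, and $x\mapsto\phi$ is injective.

Let $\Psi_\epsilon(x)_i$ be expression (1), evaluated at $f+\phi$ and multiplied by $2/(\epsilon^3m_it^2)$. It is also defined at $\epsilon=0$. It depends on $i$ only through the type of $i$, so we regard it as having $18$ coordinates.

**Lemma 7.** *As operators from $X$ to $X_a^{18}$, $\|\Psi_0'(0)-L\|=O(\nu^{-2})$.*

*Proof.* Let $\|x\|\le1$ and $h_i(t)=\int_0^t\phi_i$. By (4), every $\phi_i$ is $O(t^a)$, and $\phi_i=u_g+O(t^a/N)$ in crowd $g$. Differentiating $\sum_{j\ne i}A_{ij}\sum_{l\ne i,j}f_l$ gives $(\Psi_0'(0)x)_i=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\begin{aligned}
\mathrm I&=\frac2{m_it^2}\sum_{j\ne i}A_{ij}(t)\,(\Phi-\phi_i-\phi_j)(t),\\
\mathrm{II}&=\frac2{m_it^2}\int_0^th_i(s)\sum_{j\ne i}\bigl(18-f_i(t)-f_j(t)\bigr)f_j(s)\,ds,\\
\mathrm{III}&=\frac2{m_it^2}\int_0^tS_i(s)\sum_{j\ne i}\bigl(18-f_i(t)-f_j(t)\bigr)\phi_j(s)\,ds.
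\end{aligned}$$

*Term I.* We have $\sum_jm_j=18$ and $\sum_jm_jw_j=\sum_jm_jJ_{ij}=0$. Moreover, up to errors $O(t^a/N)$,
$$\sum_jm_j\phi_j=\bar v,\qquad\sum_jm_jw_j\phi_j=\langle w,u\rangle,\qquad\sum_jm_jJ_{ij}\phi_j=(Ju)_g\ \text{ for $i$ in crowd $g$}.$$
Now substitute Lemma 5. The omitted summand $j=i$ is $O(t^a/N)$ for a crowd member, and is $\Phi-2v_d$ for driver $d$. Thus, up to $O(\nu^{-2}t^a)$,
$$\mathrm I=\begin{cases}18(\Phi-u_g)-\bar v-\langle w,u\rangle-\nu^{-1}(Ju)_g&\text{in crowd }g,\\ 17\Phi-16v_d-\bar v-\langle w,u\rangle&\text{for driver }d.\end{cases}$$

*Term II.* For a driver this is $O(t^a/a^2)$. In crowd $g$, the inner sum equals
$$(18-f_i(t))(18-f_i(s))-\sum_{j\ne i}f_j(t)f_j(s)=\kappa(t,s)+O(1/N),$$
and $h_i(s)/m_i=N\int_0^su_g+O(s^{a+1}/a)$. Therefore
$$\mathrm{II}=\frac{2N}{t^2}\int_0^t\kappa(t,s)\int_0^su_g(y)\,dy\,ds+O(t^a/a^2).$$
Inserting the factor $y/s$ changes the inner integral by at most $s^{a+1}/a^2$. Hence $\mathrm{II}=\mathcal Ku_g+O(Nt^a/a^3)$, and $N/a^3=O(\nu^{-2})$.

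*Term III.* The inner sum is
$$(18-f_i(t))(\Phi-\phi_i)(s)-\sum_{j\ne i}f_j(t)\phi_j(s)=O(s^a).$$
Since $S_i(s)/m_i=O(s)$, we get $\mathrm{III}=O(t^a/a)$.

Adding the three terms gives (3), with the stated error. ∎

#### 2.3.4 Completing the Proof of Theorem 4

Put $\mathcal N(x)=\Psi_\epsilon(x)-\Psi_\epsilon(0)-Lx$. Expression (1) is a finite sum of multilinear terms in the $f_i$, each containing a double integral $A_{ij}$. If one argument of such a term lies in $X_a$ and the others are bounded, the term is at most $t^{a+2}$ times the product of their norms.

Together with Lemma 7, this shows that, for $\epsilon,\delta\le1$, the map $\mathcal N$ sends the $\delta$-ball of $X$ into $X_a^{18}$ with Lipschitz constant
$$O(\nu^{-2})+O_k(\epsilon+\delta).$$
The right inverse in Lemma 6 has norm $O(\nu)$. So Lemma 3 applies for every large $k$, once $\epsilon$ and $\delta$ are small enough in terms of $k$. We also take them small enough that $|\phi_i|\le f_i/2$ and $\epsilon\le1/27$.

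We obtain distinct profiles indexed continuously by a ball in $\mathbb R^{40}$. They all satisfy Assumption 2 and $\prod_iF_i(1/2)\ge1-27\epsilon/2\ge1/2$. They all give the same law to $(W,T_{(3)})$ on the event $T_{(3)}\le1/2$.

Let $M$ count the arrivals by time $1/2$. Given those arrivals, the others are independent and uniform on $(1/2,1]$. The law of $(W,T_{(3)})$ on the event $T_{(3)}>1/2$ is therefore determined by
$$\Pr(M=1,W=i),\qquad \Pr(M=2,W=i),\qquad \Pr(M=0).$$
The first two quantities depend only on the type of $i$, so they define a continuous map from our ball to $\mathbb R^{36}$. By the Borsuk–Ulam theorem, a continuous map from the sphere $S^{39}$ to $\mathbb R^{36}$ takes the same value at two antipodal points.

The two corresponding profiles also share $\Pr(M=0)$, because they share $\Pr(M\ge3)$. Hence they are $3$-equivalent. Finally,
$$\frac{\Pr(M=1,W=i)}{\Pr(M=0)}=\frac{1-F_i(1/2)}{F_i(1/2)},$$
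so their bid distributions agree at $1/2$, and therefore on $[0,1/2]$. ∎

## 3 Non-identification from Fourth- and Lower-price Auction Data

Call a profile *$r$-ambiguous* if $F_1\ne F_2$ and exchanging $F_1$ with $F_2$ gives an $r$-equivalent profile.

**Theorem 8 (Few Bidders).** *For all $k>r\ge4$, there is an $r$-ambiguous profile satisfying Assumption 2, with $\alpha,\eta$ depending on $r$ and $k$.*

**Theorem 9 (Nearly Uniform Bidders).** *Fix $r\ge6$ and $m\in\mathbb N$. For all sufficiently large $k$ and all $\delta>0$, there is an $r$-ambiguous profile whose densities are within $\delta$ of $1$ in $C^m[0,1]$. Bidders $3,\dots,k$ are uniform.*

**Theorem 10 (Median Price).** *For all sufficiently large $r$ and $k=2r-1$, there is an $r$-ambiguous profile with continuous densities in $[1/2,3/2]$ and $|F_1(1/2)-F_2(1/2)|\ge1/20$. Bidders $3,\dots,k$ are uniform.*

### 3.1 Approach

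Let $G_i(t)=\Pr(W=i,\ T_{(r)}\le t)$. Exchanging $F_1$ and $F_2$ exchanges $G_1$ and $G_2$ and leaves the other $G_i$ unchanged. We therefore only need $G_1=G_2$. This equation turns out to be exactly linear in the difference of the two densities.

Give $T_1$ and $T_2$ densities $f+\phi$ and $f-\phi$, and let $S(t)=\int_0^tf$ and $h(t)=\int_0^t\phi$. Call bidders $d=3,\dots,k$ the *drivers*, and let $S_d$ be the distribution function of $T_d$. For $s\le t$, define
$$p_j(s,t)=\sum_{\substack{B\subseteq\{3,\dots,k\}\\|B|=j}}\ \prod_{d\in B}\bigl(S_d(t)-S_d(s)\bigr)\prod_{d\notin B}\bigl(1-S_d(t)\bigr),\qquad P_j=\sum_{l\ge j}p_l.$$
Thus $p_j$ is the probability that no driver arrives by time $s$ and exactly $j$ arrive in $(s,t]$.

Conditioning on $T_1=s$, and writing $S_2=S-h$, gives
$$G_1(t)=\int_0^t(f+\phi)(s)\Bigl[(1-S_2(t))P_{r-1}+(S_2(t)-S_2(s))P_{r-2}\Bigr]ds.$$
Changing the sign of $\phi$ gives $G_2$. The quadratic terms cancel in $\Delta=(G_1-G_2)/2$, leaving
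$$\Delta(t)=\int_0^t\Bigl\{\phi(s)Q+f(s)\bigl[h(t)P_{r-1}-(h(t)-h(s))P_{r-2}\bigr]\Bigr\}ds,\tag{5}$$
where $Q=(1-S(t))P_{r-1}+(S(t)-S(s))P_{r-2}$. We take (5) as the definition of $\Delta$ for any bounded $\phi$. Since $Q(t,t)=0$ and $h(0)=0$, integration by parts yields
$$\Delta(t)=\int_0^tK(s,t)h(s)\,ds-D(t)h(t),\tag{6}$$
with
$$D(t)=\int_0^tf(s)p_{r-2}\,ds,\qquad K=-(1-S(t))\partial_sP_{r-1}-(S(t)-S(s))\partial_sP_{r-2}+2f(s)P_{r-2}.$$

The next lemma shows that two independent solutions on the first half of the time axis are enough.

**Lemma 11.** *Let $k>r\ge4$. Suppose $f$ and the drivers' densities are probability densities, bounded away from $0$ and $\infty$ and constant on $(1/2,1]$. Let $V\subset L^\infty(0,1/2)$ be a two-dimensional space of solutions of $\Delta=0$ on $(0,1/2]$. Then there is a bounded $\phi\ne0$ with $\int_0^1\phi=0$ and $\Delta\equiv0$, whose restrictions to the two halves lie in $V$ and $C[1/2,1]$. Any sufficiently small nonzero multiple of $\phi$ gives an $r$-ambiguous profile satisfying Assumption 2.*

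*Proof.* Let $q=k-r$ and $t\in(1/2,1)$. Every driver has hazard rate $1/(1-t)$, so
$$\partial_tP_{r-1}=\frac{q\,p_{r-2}}{1-t},\qquad\partial_tP_{r-2}=\frac{(q+1)p_{r-3}}{1-t}.$$
Also $1-S(t)=(1-t)f(t)$. Differentiating (5) gives
$$-\frac{\Delta'(t)}{D(t)}=\phi(t)-\frac{q\,h(t)}{1-t}-\int_0^t\Gamma(s,t)\phi(s)\,ds,$$
where
$$\Gamma(s,t)=\frac{q+1}{D(t)}\Bigl[f(t)p_{r-2}(s,t)+\frac{S(t)-S(s)}{1-t}p_{r-3}(s,t)-\frac1{1-t}\int_0^sf(y)p_{r-3}(y,t)\,dy\Bigr].$$
Each $p_j$ is $(1-t)^{k-2-j}$ times a continuous function, and $D(t)/(1-t)^q$ is continuous and positive on $[1/2,1]$. So $\Gamma$ extends continuously to the closed region $1/2\le t\le1$, $0\le s\le t$. Its integral operator into $C[1/2,1]$ is compact by the Arzelà–Ascoli theorem.

The following bounded operators on $C[1/2,1]$ are mutually inverse, as one checks with the integrating factor $(1-t)^q$:
$$H\phi(t)=\phi(t)+\frac q{1-t}\int_t^1\phi,\qquad H^{-1}y(t)=y(t)-q\int_0^1x^q\,y\bigl(1-x(1-t)\bigr)dx.\tag{7}$$
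Identify $\phi$ with its two restrictions, and consider the map
$$V\times C[1/2,1]\to\mathbb R\times C[1/2,1],\qquad\phi\mapsto\Bigl(\int_0^1\phi,\ \ H\phi-\int_0^t\Gamma(s,t)\phi(s)\,ds\Bigr).$$
It is a compact perturbation of $\phi\mapsto(0,H\phi)$, which is Fredholm of index $2-1=1$. Compact perturbations preserve the index, so its kernel contains some $\phi\ne0$. For this $\phi$ we have $h(t)=-\int_t^1\phi$, and hence $\Delta'=0$ on $(1/2,1)$. As $\Delta$ is continuous and vanishes on $(0,1/2]$, it vanishes everywhere. ∎

### 3.2 Proof of Theorem 8

We let the drivers take turns. Collecting $r-1$ different drivers then takes $r-1$ turns, so (6) becomes approximately a recursion with delay $m:=r-2\ge2$. Such a recursion has $m$ free parameters. Constants in this subsection may depend on $r$ and $k$.

**Construction.** Assign the intervals $I_n=(2^{-n-1},2^{-n}]$, $n\ge1$, cyclically to the $k-2\ge r-1$ drivers. On $(0,1/2]$, give a driver density $\epsilon+\epsilon^2$ on her own intervals and $\epsilon^2$ elsewhere, and let $f=\epsilon\tau$. The parameters $\tau,\epsilon\in(0,1)$ are chosen below. All remaining mass is uniform on $(1/2,1]$.

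Let $\ell_d(s,t)$ be the length of the part of $(s,t]$ assigned to $d$. Let $e_j(s,t)$ be the $j$-th elementary symmetric polynomial in these lengths. Keeping the terms of lowest order in $\epsilon$ gives
$$D=\epsilon^{r-1}\bigl(\tau D_0+O(\epsilon t^{r-1})\bigr),\qquad K=\epsilon^{r-1}\bigl(K_0+\tau K_1+O(\epsilon t^{r-2})\bigr),$$
where
$$D_0=\int_0^te_{r-2}\,ds,\qquad K_0=-\partial_se_{r-1},\qquad K_1=2e_{r-2}-(t-s)\partial_se_{r-2}.$$
Halving time permutes the drivers, so $D_0(t/2)=2^{1-r}D_0(t)$. Since $D_0$ is continuous and positive, $D_0=\Theta(t^{r-1})$. For $\epsilon$ small in terms of $\tau$, the equation $\Delta=0$ on $(0,1/2]$ thus reads
$$h(t)=\int_0^t\Bigl(\frac{K_0}{\tau D_0}+\frac{K_1}{D_0}+O_\tau\Bigl(\frac\epsilon t\Bigr)\Bigr)h(s)\,ds,\qquad\text{with }\ \frac{K_0}{D_0},\frac{K_1}{D_0}=O(1/t).\tag{8}$$

**The delay.** Let $t\in I_n$. The polynomial $e_j$ vanishes unless $(s,t]$ meets at least $j$ of the intervals. Hence $K_1=0$ for $s\in I_n$, and $K_0=0$ for $s\in I_n\cup\dots\cup I_{n+m-1}$. For $s\in I_{n+m}$, exactly $r-1$ drivers are involved, and $e_{r-1}$ is the product of their lengths. Writing $\bar h_n$ for the average of $h$ over $I_n$, we get
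$$\int_{I_{n+m}}\frac{K_0}{D_0}h\,ds=\beta(2^nt)\,\bar h_{n+m},\qquad\beta(2^nt)=\frac{(t-2^{-n-1})\prod_{j=1}^m|I_{n+j}|}{D_0(t)}.$$
By scaling, $\beta$ is a bounded positive function on $(1/2,1]$ that does not depend on $n$. Let $\bar\beta$ be its average.

For a large $\Lambda\ge2$, set $\tau=\bar\beta/(2\Lambda^m)$. On Borel functions with finite norm $\|h\|=\sup_n\Lambda^n\sup_{I_n}|h|$, define
$$Lh(t)=h(t)-\tau^{-1}\beta(2^nt)\,\bar h_{n+m}\qquad(t\in I_n).$$
Then (8) is $(L+\mathcal N)h=0$ with $\mathcal N$ linear. The rest of the $K_0$ term involves only intervals of index at least $n+m+1$. The $K_1$ term involves only indices at least $n+1$. Therefore
$$\|\mathcal N\|=O(\tau^{-1}\Lambda^{-m-1})+O(\Lambda^{-1})+O_\tau(\epsilon)=O(\Lambda^{-1})+O_\tau(\epsilon).$$

To solve $Lh=y$, choose $x_1,\dots,x_m$ freely and set
$$x_{n+m}=\tfrac12(x_n-\Lambda^n\bar y_n),\qquad h(t)=y(t)+2\Lambda^{-n}\frac{\beta(2^nt)}{\bar\beta}\,x_{n+m}\quad(t\in I_n).$$
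Averaging gives $\bar h_n=\Lambda^{-n}x_n$, so $Lh=y$. Also $|x_n|\le\max(|x_1|,\dots,|x_m|,\|y\|)$. Thus $\dim\ker L\ge m$, and taking $x_1=\dots=x_m=0$ gives a right inverse bounded independently of $\Lambda$. Choose $\Lambda$ large and then $\epsilon$ small. By Lemma 3, equation (8) has at least $m\ge2$ independent solutions.

**Bounded densities.** Each solution satisfies $h=O(t)$, since $\Lambda\ge2$. The kernel $K$ is a polynomial in the values of $S$ and the $S_d$ at $s$ and $t$. Its coefficients are bounded functions of $s$, and all its monomials have degree at least $r-2$. Hence $K=O(t^{r-2})$ and $\partial_tK=O(t^{r-3})$. Similarly $D'=O(t^{r-2})$.

With the parameters now fixed, $D=\Theta(t^{r-1})$. The quotient $h=D^{-1}\int_0^tKh\,ds$ is therefore locally Lipschitz with $h'=O(1)$. So $\phi=h'$ is bounded, and Lemma 11 completes the proof. ∎

### 3.3 Proof of Theorem 9

Now let $f$ and all the drivers' densities equal $1$, and suppose $\int_0^1\phi=0$. The joint density of the arrival times is $(1+\phi(T_1))(1-\phi(T_2))$. So $\Delta\equiv0$ if and only if
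$$\mathbb E\bigl[\phi(T_1)-\phi(T_2)\mid W=1,\ T_{(r)}=t\bigr]=0$$
for almost every $t$, where the expectation is under the uniform profile.

Under this conditioning, $r-1$ arrival times are uniform on $(0,t)$, one equals $t$, and $k-r$ are uniform on $(t,1)$. Bidder 1 has the smallest time, and bidder 2 has a uniformly chosen other one. Multiplying by $k-1$, the condition becomes
$$k\mathcal B\phi(t)=\phi(t)+(r-1)\frac{h(t)}t-(k-r)\frac{h(t)}{1-t},\qquad\mathcal B\phi(t):=\int_0^1\phi(tx)(r-1)(1-x)^{r-2}dx.\tag{9}$$
In the same way, (9) on $(0,1/2]$ is equivalent to $\Delta=0$ there, and neither involves $\phi$ beyond $1/2$.

For $h=t^z$ and $\phi=h'$, a beta integral gives
$$k\mathcal B\phi-\phi-(r-1)\frac ht=\chi(z)t^{z-1},\qquad\chi(z)=(z+r-1)\Bigl(\frac{k\,(r-1)!}{(z+1)\cdots(z+r-1)}-1\Bigr).$$

**Lemma 12.** *Let $k>r\ge4$. Suppose that $b\notin\mathbb R$, $\operatorname{Re}b>1$, and*
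$$(b+1)\cdots(b+r-1)=k\,(r-1)!.\tag{10}$$
*Define $c_0=1$ and $\chi(b+j)c_j=-(k-r)\sum_{l<j}c_l$ for $j\ge1$. Then (9) has a solution $\phi\in C[0,1]\cap C^\infty(0,1]$ with $\int_0^1\phi=0$ and, for some $\zeta\in\mathbb C$ with $|\zeta|=1$,*
$$h(t)=\operatorname{Re}\Bigl(\zeta\sum_{j\ge0}c_jt^{b+j}\Bigr)\qquad(0<t\le1/2).\tag{11}$$

*Proof.* For $j\ge1$, equation (10) gives
$$\Bigl|\frac{k\,(r-1)!}{(b+j+1)\cdots(b+j+r-1)}\Bigr|\le\frac{|b+1|}{|b+r|}<1.\tag{12}$$
So $\chi(b+j)\ne0$, and $|\chi(b+j)|\to\infty$. The ratios of consecutive sums $\sum_{l\le j}|c_l|$ therefore tend to $1$, and the series converges for $0<t<1$.

Comparing coefficients shows that the series solves (9). Its real and imaginary parts are independent because $b\notin\mathbb R$, and their derivatives are bounded on $(0,1/2]$. Lemma 11 now gives a nonzero solution of the form (11).

If $\zeta=0$, then $\phi$ vanishes on $(0,1/2]$. On each $[1/2,t_1]$ with $t_1<1$, equation (9) gives $|\phi(t)|\le C\int_0^t|\phi|$, so Grönwall's inequality would force $\phi=0$. We may thus normalize $|\zeta|=1$.

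On $(0,1]$, the functions $h$ and $y=k\mathcal B\phi-(r-1)h/t$ are continuous, and they are $C^{j+1}$ whenever $\phi$ is $C^j$. Equation (9) transfers this regularity to $\phi$ on $(0,1)$. The identity $\phi=H^{-1}y$ and formula (7) do so at $t=1$. By induction, $\phi\in C^\infty(0,1]$. Continuity at $0$ follows from (11). ∎

To prove Theorem 9, fix $r\ge6$ and let $k\to\infty$. After division by $(k\,(r-1)!)^{1/(r-1)}$, the roots of (10) converge to the $(r-1)$-th roots of unity. The root $e^{2\pi\mathrm i/(r-1)}$ is non-real and has positive real part. For large $k$, there is therefore a non-real root $b$ with $\operatorname{Re}b>m+1$. By (11), the function $\phi$ of Lemma 12 then lies in $C^m[0,1]$. The densities $1\pm\delta'\phi$, for small $\delta'>0$, prove the theorem. ∎

Theorem 10 follows from a quantitative analysis of the same solution, given in Appendix A.

### 3.4 Lower Bound for Estimation

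**Corollary 13.** *Suppose that $r=3$ and $k\ge k_0$, or that $k>r\ge4$. There are $\alpha,\eta,\varepsilon>0$, depending only on $r$ and $k$, with the following property. For every $n$ and every estimator using $n$ records, some profile with $C^\infty$ densities in $[\alpha,\eta]$ has*
$$\Pr\Bigl(\max_iD_L(\hat F_i,F_i)>\varepsilon\Bigr)\ge\frac13 .$$
*Here $D_L$ is the Lévy distance, which is at most the Kolmogorov distance.*

*Proof.* Take the equivalent profiles of Theorem 4 or 8, and let $4\varepsilon$ be the largest Lévy distance between corresponding coordinates. Mollify each density on the circle $\mathbb R/\mathbb Z$. This preserves the density bounds and changes the density arbitrarily little in $L^1$.

We may thus keep the profiles $3\varepsilon$ apart while their laws for $n$ records are within $1/3$ in total variation. The two events of successful estimation are disjoint, so their probabilities sum to at most $4/3$. One of them is at most $2/3$. ∎

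## 4 Conclusion

Among ranks $r<k$, and for large $k$, the two formats treated in [CDIZ22] are the only ones in which winners and prices determine all asymmetric profiles with densities bounded above and below. For the other ranks, one needs richer records or stronger assumptions. For $r\ge6$, no fixed finite degree of smoothness suffices for all $k$.

We leave open third-price auctions with few bidders (our $k_0$ is very large), the case $r=k\ge3$, and exact identification for $r\in\{3,4,5\}$ when the densities are continuous and positive on the closed interval.

## A Omitted Proof for Median-Price Auctions

We prove Theorem 10. Throughout, $k=2r-1$, $r\to\infty$, and all constants are absolute.

**A root near $1+\mathrm i$.** With $b=1+z$, equation (10) reads $\prod_{j=2}^r(1+z/j)=k/r$. Put
$$\ell=\sum_{j=2}^r\frac1j,\qquad\gamma(z)=\sum_{j=2}^r\Bigl(\frac zj-\log\Bigl(1+\frac zj\Bigr)\Bigr).$$
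For $\operatorname{Re}z\ge0$ we have $|\gamma(z)|\le\frac{|z|^2}2\sum_{j\ge2}j^{-2}\le|z|^2/3$. Consider the map
$$z\mapsto\frac{\log(k/r)+2\pi\mathrm i\lfloor\ell/2\pi\rfloor+\gamma(z)}{\ell}$$
on the half-disc $\{\operatorname{Re}z\ge0,\ |z|\le1.2\}$. Its values are $\mathrm i+O(1/\ell)$. For large $r$ they have positive real part, since $|\gamma|\le0.48$ and $\log(k/r)\to\log2$. Brouwer's theorem gives a fixed point, and hence a root $b$ of (10) with $\operatorname{Re}b>1$ and $b\to1+\mathrm i$. Let $\phi$, $h$ and $\zeta$ be given by Lemma 12.

**Behavior near zero.** By (12), $|\chi(b+j)|\ge(r-1)/2$ for all $j\ge1$ and large $r$. So $|c_j|\le2\sum_{l<j}|c_l|$, and therefore $|c_j|\le3^j$. Let $\phi_0=\operatorname{Re}(\zeta bt^{b-1})$. Then $\phi=\phi_0+O(t)$ on $(0,1/4]$.

Fix an absolute $t_0\in(0,1/4]$ such that $|\phi|\le2$ on $(0,t_0]$ for all large $r$. With $C_r=1+\|\phi\|_\infty$, we also have $|\phi-\phi_0|=O(C_rt)$ on all of $(0,1]$.

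**The averaged term.** Let $\psi=(k/r)\mathcal B\phi$. Since $\chi(b)=0$,
$$\frac kr\mathcal B\phi_0=\operatorname{Re}\Bigl(\zeta\,\frac{b+r-1}r\,t^{b-1}\Bigr).$$
Write $\mathcal Be(t)=t^{-1}\int_0^te(s)\mu(s/t)\,ds$, where $\mu(x)=(r-1)(1-x)^{r-2}$. Beta integrals give $\int_0^1x^{l+1}|\mu^{(l)}(x)|\,dx=O(1/r)$ for $l\le3$. Taking $e=\phi-\phi_0$ and differentiating under the integral, we obtain
$$\Bigl\|\psi-\operatorname{Re}\Bigl(\zeta\,\frac{b+r-1}r\,t^{b-1}\Bigr)\Bigr\|_{C^3[t_0,1]}=O(C_r/r).\tag{13}$$

**A maximum principle.** Since $h(1)=0$, the function $y=h/(t(1-t))$ is smooth on $(0,1]$. Equation (9) becomes
$$t(1-t)y'+r(1-2t)y=r\psi.\tag{14}$$
For $j\in\{0,1,2\}$, differentiating $j+1$ times shows that $z=y^{(j)}$ satisfies
$$t(1-t)z''+(r+j+1)(1-2t)z'-(j+1)(2r+j)z=r\psi^{(j+1)}.$$
If $z$ attains its maximum over $[t_0,1]$ at an interior point or at $1$, the first two terms are nonpositive there. The same reasoning applies to $-z$. So on $[t_0,1]$,
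$$|z|\le\max\Bigl(|z(t_0)|,\ \sup_{[t_0,1]}|\psi^{(j+1)}|\Bigr).$$
The series (11) gives $z(t_0)=O(1)$. By (13), $\|y\|_{C^2[t_0,1]}=O(1+C_r/r)$. Since $\phi=(1-2t)y+t(1-t)y'$, we conclude that $C_r=O(1+C_r/r)$. Hence $C_r=O(1)$.

**The limit.** Every subsequence has a further subsequence along which $\zeta\to\zeta_\infty$ and $y\to y_\infty$ in $C^1[t_0,1]$. By (13) and (14),
$$(1-2t)y_\infty=\operatorname{Re}(\zeta_\infty t^{\mathrm i}).$$
The right side must vanish at $t=1/2$, and $|\zeta_\infty|=1$. Thus, up to sign and with $\theta=\log2t$,
$$y_\infty=g(\theta):=\frac{\sin\theta}{e^\theta-1},\qquad\lim\phi=-\sin\theta+(1-t)g'(\theta).$$

Factor $g=g_1g_2$, with $g_1=\sin\theta/\theta$ and $g_2=\theta/(e^\theta-1)$. We have $|g_1|\le1$, $|g_1'|\le1/2$ and $|\theta g_1'|\le2$. The function $g_2$ decreases while $g_2(\theta)+\theta=g_2(-\theta)$ increases, so $|g_2'|\le1$ and $0<g_2\le1+|\theta|$. Therefore $|g'|\le7/2$. As $g(0)=1$, it follows that
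$$\limsup_{r\to\infty}\|\phi\|_\infty\le\frac92,\qquad|h(1/2)|\to\frac14.$$

For large $r$, the densities $1\pm\frac2{19}\phi$ are continuous, lie in $[1/2,3/2]$, and give an $r$-ambiguous profile. For this profile,
$$|F_1(1/2)-F_2(1/2)|=\frac4{19}\,|h(1/2)|\longrightarrow\frac1{19}>\frac1{20}.\qquad∎$$
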